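# Worst-case number of spurious solutions in sparse component analysis of noisy spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of EPR spectra can be decomposed by locating the local maxima of the $L_2/L_1$ norm ratio over their linear combinations. This search is known to return spurious solutions along with the pure spectra. In this paper we determine how many it can return. We consider a fixed number $K\ge2$ of arbitrary mixtures with $N$ samples and average power at most one, observed in white Gaussian noise of standard deviation $\sigma\le1$. The expected number of local maxima is at most a constant times $\min(N,\sqrt{N/\sigma})^{K-1}$. We construct sources that attain this order at every noise level when $K=2$. When $K\ge3$ they attain it outside a window around $\sigma=1/N$, and within a power of $\log N$ inside the window. For $\sigma\le1/\log N$ the constructed sources are sparse and almost free of overlap, and each is a strict local maximum for the clean data. In particular, without noise, an arbitrarily small overlap can raise the number of solutions from $K$ to order $N^{K-1}$.

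*Keywords:* Sparse component analysis; Blind source separation; Spurious solution; Smoothed analysis; Littlewood–Offord inequality

## 1. Introduction

An electron paramagnetic resonance (EPR) measurement on a biological sample usually records several radicals at once. Their spectra can be correlated, which limits the accuracy of independent component analysis. Chang et al. [1] proposed to separate them by sparsity alone. Their procedure reports every linear combination of the mixtures at which the $L_2/L_1$ norm ratio has a local maximum. They proved that a source appears in this list if enough of it is free of overlap. However, mixtures of two spectra, those of the superoxide and hydroxyl adducts, gave three maxima. The extra solution was left unexplained and was removed by comparing correlations. Any such selection step depends on how long the list can be.

Spurious optima have also been found for entropy contrasts [2]. For $L_1$ criteria, later work has given conditions for local optimality of a sparse signal [3] and recovery guarantees under random sparse models [4,5]. These results do not count the optima for general data. The only general bound that we know is $\binom N{K-1}$, which comes from the interpolation property of orthogonal $L_1$ fitting [6,7]. It takes no account of noise or overlap.

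The closest counting result is due to Wang, Díaz and Jiang [8]. For robust phase retrieval from $N$ noiseless Gaussian measurements in fixed dimension $D\ge4$, they showed that the expected number of spurious minima is $\Omega(N^{D/2-1})$. They integrate the probability that a sum of gradients falls in a parallelepiped, and we start from the same kind of integral. Their estimate uses a local limit theorem for identically distributed samples. That tool is not available for arbitrary spectra, whose samples may have very different sizes and may be nearly dependent.

In this study we bound the number of local maxima for arbitrary spectra plus Gaussian noise, which is the setting of smoothed analysis [9]. We also construct spectra that match the bound, apart from a logarithmic factor near $\sigma=1/N$ when $K\ge3$. To our knowledge, neither the upper bound nor the construction was known. The main tool is a summation inequality over all bases of a vector family (Lemma 2), combined with an anisotropic form of a theorem of Tao and Vu [10].

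Section 2 states the theorems. The spectra are constructed in Section 3, and the resulting orders are collected in Section 4. Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Theory

### 2.1. Mixture model

Let the columns of the $N\times K$ matrix $X$ be the sources, where $N\ge K\ge2$, and put $d=K-1$. We observe $K$ mixtures,

$$Y=\bar Y+\sigma G,\qquad \bar Y=XA^T,\qquad \|\bar Y\|_F^2\le KN,\qquad 0\le\sigma\le1. \tag{1}$$

Here $\bar Y$ has rank $K$, and $G$ has independent standard normal entries. The rows of $Y$ are written $a_j=\bar a_j+\sigma g_j$. The objective of [1] is

$$J(u)=\sqrt N\,\frac{\|Yu\|_2}{\|Yu\|_1},\qquad u\in\mathbb R^K\setminus\{0\}.$$

Let $\mathcal M(Y)$ be the number of lines $\mathbb Ru$ on which $J$ has a local maximum. It depends only on the column space of $Y$. At most $K$ of these lines can represent sources.

### 2.2. Characterization of the local maxima

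For a unit vector $u$, let $P_u$ be the projection onto $u^\perp$. Split each row into $z_j=\langle a_j,u\rangle$ and $b_j=P_ua_j$. With $\operatorname{sgn}0=0$, define

$$\lambda=\frac{\|z\|_1}{\|z\|_2^2},\qquad W=\sum_j(\operatorname{sgn}z_j-\lambda z_j)\,b_j,\qquad \Pi=\sum_{j:\,z_j=0}[-b_j,b_j]. \tag{2}$$

**Proposition 1.** *Let $Y$ have rank $K$. Then $u$ is a local maximum of $J$ if and only if $W$ lies in the interior of $\Pi$ in $u^\perp$. Every local maximum is strict up to scaling, and $\mathcal M(Y)\le\binom Nd$.*

See Appendix A.1 for the proof. This is a standard first order criterion. It amounts to condition (3) of [1, Theorem 2] for $\mathbf x_1=Yu$ and every $\mathbf x_2=Yv$ not proportional to it. It shows where spurious solutions come from. Any $d$ samples can be cancelled by some combination of the mixtures, and that combination is a local maximum whenever the other samples nearly balance in $W$.

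### 2.3. Upper bound for arbitrary spectra

**Theorem 1.** *There is a constant $C$, depending only on $K$, such that under model (1)*

$$\mathbb E\,\mathcal M(Y)\le C\left(\frac{N^2}{1+N\sigma}\right)^{(K-1)/2}.$$

See Appendix A.2 for the proof. Nothing is assumed about sparsity, line shape, or the conditioning of $A$.

### 2.4. Lower bound

To make the examples favorable to the method, we call $X$ *$\varepsilon$-regular* if it has the following properties.

1. Each source is nonzero on at most $\varepsilon N$ samples.
2. Each source has at least a fraction $1-\varepsilon$ of its $L_1$ norm on samples where all the other sources vanish.
3. Distinct sources satisfy $|\langle\mathbf x_k,\mathbf x_l\rangle|\le\varepsilon\|\mathbf x_k\|_2\|\mathbf x_l\|_2$.
4. Each source is a strict local maximum of $J$ for the clean data.

**Theorem 2.** *Fix $K\ge2$, $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and $\sigma\in[0,1]$, some $X$ of rank $K$ with $cN\le\|X\|_F^2\le KN$ has the following properties for every orthogonal mixing matrix $A$.*

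1. *The expected number of local maxima satisfies*
$$\mathbb E\,\mathcal M(Y)\ge c\left(\frac{N^2}{(\log N)^{K-2}+N\sigma}\right)^{(K-1)/2}.$$
2. *If $\sigma\le N^{-1-\gamma}$, then $\mathbb E\,\mathcal M(Y)\ge cN^{K-1}$.*
3. *If $\sigma\le1/\log N$, then $X$ is $\varepsilon$-regular.*

*When $\sigma=0$, the counts hold for every invertible $A$.*

See Appendix A.3 for the proof.

## 3. Construction of the source spectra

We describe the rows of a random matrix $X$. The proof then selects one realization. The aim is to keep $W$ small on a whole region of directions $u$.

### 3.1. Low and moderate noise: $\sigma\le1/\log N$

Let $\delta_0>0$ be sufficiently small in terms of $K$ and $\varepsilon$. Set $\delta=N^{-\gamma/2}$ if $\sigma\le N^{-1-\gamma}$, and $\delta=\delta_0$ otherwise. Put

$$u_0=K^{-1/2}(1,\dots,1),\qquad p=2+\lceil\log N/\log(1/\delta)\rceil .$$

Choose a spherical $p$-design $\omega_1,\dots,\omega_m$ on the unit sphere of $u_0^\perp$. This means that averaging over these points integrates all polynomials of degree at most $p$ exactly. Such designs exist with $m\le C_Kp^{d-1}$ [11]. For $d=1$ we take both points of the sphere. Define

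$$n=m\left\lfloor\frac{\varepsilon N}{(K+3)m}\right\rfloor,\qquad s=(\sigma^2+N^{-4})^{1/2},\qquad L=(m\delta^2+Ns)^{1/2},$$

$$\xi(\omega,\beta)=\delta(\omega\cos\beta+u_0\sin\beta).$$

Let $\nu$ be the probability measure $\kappa^{-1}\cos^{d-1}\beta\,d\beta$ on $[-\delta,\delta]$, where $\kappa$ is the normalizing constant. Define $\eta,h>0$ by

$$\eta^2=\delta^2\int\Big(\frac{\cos^2\beta}{d}-\sin^2\beta\Big)d\nu,\qquad h\sqrt K+\eta=\frac{2\delta\cos^d\delta}{d\kappa}. \tag{3}$$

As $\delta\to0$, we have $\eta/\delta\to d^{-1/2}$ and $h\to1/(d\sqrt K)$. The rows are as follows, with all random choices independent.

1. *Private rows.* Take $n$ copies of $he_k$ for each coordinate vector $e_k$.
2. *Arc rows.* Divide $[-\delta,\delta]$ into $n/m$ intervals of equal $\nu$-measure. For each design point $\omega$ and each interval, draw $\beta$ from $\nu$ conditioned on the interval. Take the row $\xi(\omega,\beta)+N^{-2}g'$, with $g'$ standard normal.
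3. *Balancing rows.* Take $n$ copies of $\eta u_0$.
4. *Last row.* Take a centered normal vector with covariance $\min(L^2,L)\,\mathrm{Id}$.

All remaining rows are zero. The arc rows supply the candidate maxima. The amplitudes in Eq. (3) make the mean of $W$ nearly cancel near $u_0$, and the last row shifts $W$ at random.

### 3.2. Heavy noise: $1/\log N<\sigma\le1$

Partition the unit sphere of $\mathbb R^K$ into $N-1$ cells of equal area and diameter at most $C_KN^{-1/d}$ [12]. Take one uniform point from each cell as a row. Choose the last row as above, now with $L=\sqrt{N\sigma}$. Stratified sampling of this kind is familiar from the approximation of the ball by sums of segments [13].

## 4. Results

### 4.1. Dependence on the noise level

Let $\mathcal M^*$ be the supremum of $\mathbb E\mathcal M(Y)$ over model (1). For two sources, Theorems 1 and 2 give

$$\mathcal M^*=\Theta\Big(\frac{N}{\sqrt{1+N\sigma}}\Big)\qquad\text{for all }0\le\sigma\le1 .$$

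Table 1 gives the general case. In its last range, cleaner data allow more solutions: dividing $\sigma$ by a large factor $t$ multiplies the worst-case count by order $t^{(K-1)/2}$.

**Table 1.** Worst-case expected number of local maxima, for fixed $K$ and $\gamma$.

| Noise level | Order of $\mathcal M^*$ | Ratio of the two bounds |
|---|---|---|
| $0\le\sigma\le N^{-1-\gamma}$ | $N^{K-1}$ | $O(1)$ |
| $N^{-1-\gamma}<\sigma<(\log N)^{K-2}/N$ | $\min(N,\sqrt{N/\sigma})^{K-1}$, up to the ratio shown | $O((\log N)^{(K-1)(K-2)/2})$ |
| $(\log N)^{K-2}/N\le\sigma\le1$ | $(N/\sigma)^{(K-1)/2}$ | $O(1)$ |

### 4.2. The noise-free case

If the sources have disjoint supports, every row of $X$ lies on a coordinate axis, and Proposition 1 gives exactly $K$ local maxima. For every $\varepsilon>0$, in contrast, there are $\varepsilon$-regular sources with $\Omega(N^{K-1})$ spurious maxima. Thus no fixed positive tolerance on sparsity, overlap and correlation gives a converse to [1, Theorem 2]. Such a tolerance does not even reduce the order of the bound $\binom N{K-1}$.

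## 5. Discussions and conclusions

The spurious solution seen in [1] is an instance of a general effect, whose worst-case size is set by the number of samples and the noise level. Any implementation that lists all local maxima must handle lists of the lengths in Table 1, even for nearly disjoint sources when $\sigma\le1/\log N$.

The theorems count maxima regardless of their height or basin of attraction. The maxima produced in Section 3.1 lie near the equal-weight mixture of the sources, so a method that uses heights may still discard them. The examples are mathematical signals and are not fitted to EPR line shapes. We analyze $J$ on the data in Eq. (1), without the centering and peak alignment used as preprocessing in [1]. For $K\ge3$, we have not decided whether a logarithmic loss near $\sigma=1/N$ is necessary.

## Appendix A

We write $|\cdot|$ for the Euclidean norm and $\phi$ for the standard normal density. Let $\mathbb S_+$ be the open unit hemisphere centered at $u_0$, with surface measure $du$. For a set $I$ of $d$ indices, $|\det b_I|$ is the volume spanned by $(b_i)_{i\in I}$, and $\Pi_I=\sum_{i\in I}[-b_i,b_i]$. We write $W_I$ and $\lambda_I$ for the quantities in Eq. (2) computed with the rows in $I$ omitted.

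Suppose that the rows $a_i$, $i\in I$, are independent with continuous densities $\rho_i$, and let $u_I\in\mathbb S_+$ be their common normal. The linear Blaschke–Petkantschin formula [14, Theorem 7.2.1] states that, for $F\ge0$,

$$\mathbb EF(u_I,a_I)=\int_{\mathbb S_+}\int_{(u^\perp)^d}F(u,b_I)\,|\det b_I|\prod_{i\in I}\rho_i(b_i)\,db_I\,du. \tag{4}$$

We also use the following fact for fixed $\xi$, $s>0$ and standard normal $g$.

$(*)$ On $u^\perp$, the density of $\xi+sg$ equals $s^{-1}\phi(\langle\xi,u\rangle/s)$ times the density of $P_u(\xi+sg)$.

### A.1. Proof of Proposition 1

The vectors $v$ with $Yv\perp z$ form a complement of $\mathbb Ru$. For small $v$ in this complement,

$$\|Y(u+v)\|_2^2=\|z\|_2^2+\|Yv\|_2^2,\qquad \|Y(u+v)\|_1=\|z\|_1+D(v),$$

where $D(v)=\langle W,v\rangle+\sum_{z_j=0}|\langle b_j,v\rangle|$.

If $D(v)\le0$ for some $v\ne0$, then $J$ strictly increases along $v$. Otherwise $D(v)\ge c|v|$ for some $c>0$, and the maximum is strict. Since $D(v)=D(P_uv)$, positivity of $D$ says exactly that $-W$, and hence $W$, is interior to $\Pi$. In that case $d$ of the rows span $u^\perp$ and so determine the line $\mathbb Ru$. ∎

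### A.2. Proof of Theorem 1

Constants in this subsection depend only on $d$. Put $r=1/(2d^{3/2})$.

Let $(b_j)_{j\in T}$ be a finite family in a $d$-dimensional Euclidean space. Suppose that $I\subset T$ indexes a basis, with matrix $B_I$. Put $v_j=B_I^{-1}b_j$ and

$$n_k=\min_{\dim V=k-1}\#\{j\in T:\operatorname{dist}(v_j,V)\ge r\},\qquad Q(I,T)=n_1n_2\cdots n_d,$$

where $V$ ranges over linear subspaces. Each $n_k\ge1$, because every proper subspace is at distance at least $d^{-1/2}$ from some coordinate vector.

The first lemma adapts the proof of [10, Theorem 1.4], which gives the bound $Cn_d^{-d/2}$ for fair signs; see also [15].

**Lemma 1.** *Let $\chi_j$ be independent signs with $\mathbb P(\chi_j=1)\in[1/3,2/3]$, and let $\theta_j\in[1/2,1]$. For every $x\in\mathbb R^d$,*

$$\mathbb P\Big(\sum_{j\in T}\chi_j\theta_jv_j\in x+[-2,2]^d\Big)\le C\,Q(I,T)^{-1/2}.$$

*Proof.* Esseen's inequality [16, Lemma 7.17] bounds this probability by a constant times the integral over the unit ball of the modulus of the characteristic function. We have $|\mathbb Ee^{i\chi_jy}|^2\le1-\frac89\sin^2y$. The probability is therefore at most

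$$C\int_{|t|\le1}\exp\Big(-\tfrac49\sum_j\psi_j(t)\Big)dt,\qquad \psi_j(t)=\sin^2(\theta_j\langle v_j,t\rangle).$$

Choose $j_1,\dots,j_d$ successively at random. Take $j_k$ uniformly among the indices whose vectors are at distance at least $r$ from the span of the earlier choices. Then $\mathbb P(j_k=j)\le1/n_k$, so $\mathbb E\sum_kn_k\psi_{j_k}\le d\sum_j\psi_j$. By Jensen's inequality, the integrand is at most $\mathbb E\exp(-\frac4{9d}\sum_kn_k\psi_{j_k})$.

Fix the choices and use their Gram–Schmidt coordinates. Then $\psi_{j_k}=\sin^2(\alpha_kt_k+\beta_k)$, where $\alpha_k\ge r/2$ and $\beta_k$ depends only on $t_1,\dots,t_{k-1}$. Integrate over $[-1,1]^d$ in the order $t_d,\dots,t_1$. By periodicity, the integral in $t_k$ is at most $Cn_k^{-1/2}$. ∎

An individual $Q(I,T)$ may be small. The next lemma limits how often this happens, with no assumption on the family. Its proof combines a random ordering, in the spirit of [17], with a volume potential like the one used for linear classes in [18].

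**Lemma 2.** *Put $w(I)=|\det b_I|\prod_{i\in I}(1+|b_i|^2)^{-1}$. For every finite family,*

$$\sum_{\text{bases }I\subset T}\frac{w(I)}{Q(I,T)}\le C.$$

*Proof.* Fix $R\ge2$ and let $T_R=\{j\in T:|b_j|\le R\}$.

(1) For a nonzero subspace $H$ and $i\in T_R$, define

$$D_H(i)=\min_f\ \#\{j\in T_R:\ |\langle f,b_j\rangle|\ge|\langle f,b_i\rangle|/(2d)\}.$$

The minimum is over unit vectors $f\in H$ with $|\langle f,b_i\rangle|\ge1/R$, and is infinite if there are none. We claim that

$$\sum_{i\in T_R}1/D_H(i)\le d\log_2(2dR^2). \tag{5}$$

For each $i$ with $D_H(i)$ finite, fix a minimizing $f$. Order $T_R$ uniformly at random. Call $i$ a record if it comes first in the set counted by $D_H(i)$. The expected number of records is the left side of Eq. (5).

Start with the ball of radius $1/(2dR)$ in $H$. Add the projections of $\pm b_j$ onto $H$ in the chosen order, taking the convex hull each time. Consider a record $i$, and put $\alpha=|\langle f,b_i\rangle|$. Just before this step the hull lies in the slab $|\langle f,\cdot\rangle|\le\alpha/(2d)$. Let $S$ be the volume of its section by $f^\perp$, with $S=1$ if $\dim H=1$. The central section of a symmetric convex body is the largest of its parallel sections, so the hull has volume at most $\alpha S/d$.

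After the step, the hull contains a double cone of volume at least $2\alpha S/d$. Thus each record at least doubles the volume. The hull stays in the ball of radius $R$, which proves Eq. (5).

(2) Let $\mathcal F_R$ consist of the bases $I\subset T_R$ such that $\max_{i\in I}|\langle f,b_i\rangle|\ge1/R$ for every unit vector $f$. We order each $I\in\mathcal F_R$ backwards, as $i_d,\dots,i_1$.

Given $i_d,\dots,i_{k+1}$, let $H_k$ be the orthogonal complement of their vectors. It has dimension $k$. Take $V$ attaining $n_k$, and a unit vector $f\in H_k$ orthogonal to $B_IV$. Let $i_k$ maximize $|\langle f,b_i\rangle|$ over $I$. The maximum $\alpha$ is at least $1/R$, so $i_k$ is a new index.

Since $B_I^Tf\perp V$ and $|B_I^Tf|\le\alpha\sqrt d$, every $j$ satisfies

$$|\langle f,b_j\rangle|\le\alpha\sqrt d\,\operatorname{dist}(v_j,V).$$

Hence $|\langle f,b_j\rangle|\ge\alpha/(2d)$ implies $\operatorname{dist}(v_j,V)\ge r$. It follows that $D_{H_k}(i_k)\le n_k$.

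The space $H_k$ depends only on $i_{k+1},\dots,i_d$. We may therefore sum $\prod_k1/D_{H_k}(i_k)$ over $i_1$, then over $i_2$, and so on, using Eq. (5) each time. This gives

$$\sum_{I\in\mathcal F_R}1/Q(I,T)\le(C\log R)^d .$$

(3) The weight $w(I)$ is the volume spanned by the vectors $b_i/(1+|b_i|^2)$. These have norm at most one, so $w(I)\le1$. If $I\notin\mathcal F_R$, either one of them has norm below $1/R$, or all have a component below $1/R$ in one common direction. In both cases $w(I)\le d/R$.

Group the bases by the least integer $l\ge1$ with $I\in\mathcal F_{2^l}$. The required sum is at most $C\sum_l2^{-l}l^d$, which is finite. ∎

We now prove the theorem. Since $\mathcal M\le N^d$, it suffices to show that $\mathbb E\mathcal M\le C(N/\sigma)^{d/2}$ for $\sigma>0$.

*The counting integral.* For fixed $u$, put $\zeta_j=\langle\bar a_j,u\rangle/\sigma$. All the variables $z_j$ and $b_j$ are independent, and $z_j\sim\mathcal N(\sigma\zeta_j,\sigma^2)$. For a nonnegative function $F$ of $u$, $I$, all the $b_j$, and the $z_j$ with $j\notin I$, define

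$$\mu[F]=\sigma^{-d}\int_{\mathbb S_+}\sum_{|I|=d}\ \prod_{i\in I}\phi(\zeta_i)\ \mathbb E\big[|\det b_I|\,F\big]\,du .$$

By Eq. (4) and $(*)$, $\mu[F]$ is the sum over $I$ of the expectations of $F$ evaluated at $u=u_I$. In particular, $\mu[1]=\binom Nd$. Almost surely any $K$ rows are linearly independent, so Proposition 1 gives

$$\mathbb E\mathcal M\le\mu\big[\mathbf 1\{W_I\in\Pi_I\}\big].$$

If $\lambda_I>2/\sigma$, then $\sum_{j\notin I}z_j^2<N\sigma^2/4$. Since $\mathbb E\exp(-3z_j^2/(2\sigma^2))\le1/2$, this event has probability at most $e^{3N/8}2^{d-N}$. It is independent of $b_I$. Its $\mu$-measure is thus at most $\binom Nde^{3N/8}2^{d-N}\le C$.

*Samples with uncertain sign.* Let

$$T=\Big\{j:\ |z_j|\le\frac{\sigma}{4(1+|\zeta_j|)}\Big\}.$$

Integrating the normal density gives

$$q_j:=\mathbb P(j\in T)\ge\frac{c\,\phi(\zeta_j)}{1+|\zeta_j|}. \tag{6}$$

Condition on all $b_j$, all $|z_j|$, and the signs outside $T$. This fixes $\lambda_I$. The signs in $T\setminus I$ remain independent, with odds $\exp(2\zeta_j|z_j|/\sigma)\in[e^{-1/2},e^{1/2}]$. Such an index contributes $\operatorname{sgn}(z_j)\theta_jb_j$ to $W_I$, where $\theta_j=1-\lambda_I|z_j|$. When $\lambda_I\le2/\sigma$, we have $\theta_j\in[1/2,1]$.

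Introduce auxiliary fair signs $\chi_i$ for $i\in I$. If $W_I\in\Pi_I$, then $B_I^{-1}W_I+\sum_{i\in I}\chi_iv_i\in[-2,2]^d$. Lemma 1 now gives

$$\mathbb E\mathcal M\le C+C\mu[Q^{-1/2}],\qquad Q=Q(I,T\cup I). \tag{7}$$

*Summation.* Put $\Gamma=\prod_{i\in I}(1+|\zeta_i|)(1+|b_i|^2)$. At $u=u_I$ and for $i\in I$, we have $b_i=a_i$ and $|\zeta_i|=|\langle g_i,u_I\rangle|\le|g_i|$. By the power bound in Eq. (1),

$$\mu[\Gamma]\le\Big(\sum_j\mathbb E\big[(1+|g_j|)(1+|a_j|^2)\big]\Big)^d\le CN^d .$$

For fixed $u$, the set $T\cup I$ and the $b_j$ are independent of $(z_i)_{i\in I}$. Eq. (6) and Lemma 2 therefore give

$$\mu\Big[\frac1{\Gamma Q}\Big]\le\frac C{\sigma^d}\int\sum_I\prod_{i\in I}q_i\ \mathbb E\frac{w(I)}{Q(I,T\cup I)}\,du=\frac C{\sigma^d}\int\mathbb E\sum_{I\subset T}\frac{w(I)}{Q(I,T)}\,du\le\frac{C}{\sigma^d}.$$

By the Cauchy–Schwarz inequality, $\mu[Q^{-1/2}]\le C(N/\sigma)^{d/2}$. Substitution in Eq. (7) completes the proof. ∎

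### A.3. Proof of Theorem 2

Constants may now depend on $K,\varepsilon,\gamma$, except that $c_K$ and $C_K$ depend only on $K$. We take $N$ large. By rotation invariance of the noise, we may assume $A=\mathrm{Id}$. Until the last step, expectations include the randomness of $X$.

**Lemma 3.** *Let the rows $a_j$ be independent, let $0<L\le2\sqrt N$, and let $U\subset\mathbb S_+$ have measure $|U|$. Suppose that $a_N\sim\mathcal N(0,\tau^2\mathrm{Id})$ with $1\le\tau/\min(L,\sqrt L)\le2$. Let $\mathcal B\subset\{1,\dots,N-1\}$ index at least $K$ rows with continuous densities $\rho_i$. Assume the following for every $u\in U$.*

*(a) For each $I\subset\mathcal B$ of size $d$, with probability at least $1/2$, the sums over $j\notin I\cup\{N\}$ satisfy*

$$\Big|\sum\operatorname{sgn}(z_j)b_j\Big|+\Big|\sum z_jb_j\Big|\le CL,\qquad cN\le\sum|z_j|\le CN,\qquad cN\le\sum z_j^2\le CN.$$

*(b) With integration over $b_i\in u^\perp$, $|b_i|\le2L$,*

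$$\sum_{I\subset\mathcal B,\ |I|=d}\int|\det b_I|^2\prod_{i\in I}\rho_i(b_i)\,db_I\ge cN^d .$$

*Then, for large $N$, $\mathbb E\mathcal M\ge c'|U|(N/L)^d$, where $c'$ depends only on $c,C,K$.*

*Proof.* Fix $u$ and $I$. On the event in (a), if $|z_N|\le\sqrt N$, then $\lambda_I$ lies between positive constants $\lambda_-$ and $\lambda_+$. Require in addition that

$$0<z_N\le\frac{\tau}{4\lambda_+}\ \text{ if }L\le1,\qquad \frac{2\tau}{\lambda_-}\le z_N\le\frac{3\tau}{\lambda_-}\ \text{ if }L>1 .$$

This independent event has probability bounded below, and it implies $|z_N|\le\sqrt N$. In either case, $\tau|1-\lambda_Iz_N|$ is comparable to $L$.

Given everything except $b_N$, the vector $W_I$ is then an isotropic Gaussian in $u^\perp$. Its mean is $O(L)$ and its standard deviation is comparable to $L$. Its density is thus at least a constant times $L^{-d}$ on the centered ball of radius $2dL$. If $|b_i|\le2L$ for all $i\in I$, this ball contains $\Pi_I$, and

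$$\mathbb P(W_I\in\operatorname{int}\Pi_I)\ge c''|\det b_I|\,L^{-d}.$$

Distinct sets $I\subset\mathcal B$ almost surely have distinct normals. Proposition 1, Eq. (4) and (b) give the result. ∎

In both constructions $\sqrt{N\sigma}\le L\le2\sqrt N$, so $\sigma\le\min(L,\sqrt L)$. The last row, with its noise, therefore has the form required by Lemma 3.

**(1) Preliminaries for Section 3.1.** Let $\mathcal B$ index the arc rows, and let $U=\{u\in\mathbb S_+:|u-u_0|\le\delta/10\}$. Then $|U|\ge c\delta^d$. A noisy arc row has the form $\xi(\omega,\beta)+sg$.

We have $L\ge\delta\ge N^{-1/2}$ and $s\le C\delta^2/\log N$. Hence the Gaussian part of any row $j<N$ has norm above $\delta^2/10$ with probability at most $\exp(-c\log^2N)$.

Fix $u\in U$ and a unit vector $\omega\perp u_0$. Then $|\langle\omega,u\rangle|\le\delta/10$, and the function $\beta\mapsto\langle\xi(\omega,\beta),u\rangle$ has these properties.

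- Its derivative on $[-\delta,\delta]$ lies between $\delta/2$ and $\delta$.
- It has a zero with $|\beta|\le\delta/9$.
- For $\delta\le|\beta|\le\pi/2$, it has the sign of $\beta$ and modulus at least $\delta^2/2$.

Before noise, the inner product with $u$ is at least $c_K$ for a private row and at least $c_K\delta$ for a balancing row.

**(2) Means.** The design has mean zero and second moment $P_{u_0}/d$. The choice of $\eta$ in Eq. (3) therefore makes $\mathbb E\sum_{j<N}a_ja_j^T$ a multiple of the identity. Hence $\mathbb E\sum_{j<N}z_jb_j=0$.

Put $\Psi(a)=\operatorname{sgn}(\langle a,u\rangle)P_ua$. This has mean zero under any rotation invariant law, so the rows of pure noise contribute nothing to $\mathbb E\sum_{j<N}\Psi(a_j)$. For the other rows, condition the Gaussian part $y$ on $|y|\le\delta^2/10$. Its law remains rotation invariant, and the total mean changes by $O(N^{-1})$. Define

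$$\Phi_y(\omega)=\int_{-\pi/2}^{\pi/2}\Psi(\xi(\omega,\beta)+y)\cos^{d-1}\beta\,d\beta .$$

Pairing $\beta$ with $-\beta$ shows that the range $|\beta|\ge\delta$ contributes $(2\delta\cos^d\delta/d)P_uu_0$. The private and balancing rows have total mean $n(h\sqrt K+\eta)P_uu_0$. By Eq. (3), they supply exactly this missing range. The total conditioned mean is thus

$$\frac n\kappa\,\mathbb E_y\,\frac1m\sum_{k=1}^m\Phi_y(\omega_k), \tag{8}$$

where $y$ is the conditioned Gaussian part of an arc row.

Set $x=\langle\omega,u\rangle/\langle u_0,u\rangle$ and $y'=\langle y,u\rangle/(\delta\langle u_0,u\rangle)$. Both have modulus at most $\delta/9$. The sign in the integrand changes once, at

$$\beta^*=-\arctan x-\arcsin\big(y'/\sqrt{1+x^2}\big).$$

This expression is analytic and uniformly bounded for complex $|x|\le1/2$. Consequently,

$$\Phi_y(\omega)=f_1(x)P_u\omega+f_2(x)P_uu_0+f_3(x)P_uy,$$

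where the $f_i$ are analytic and bounded by $C_K$ on that disc. Truncating their Taylor series at degree $p-1$ approximates $\Phi_y$ within $C_K\delta^p$ by a polynomial in $\omega$ of degree at most $p$.

Since $\kappa\ge\delta$, replacing the design in Eq. (8) by the uniform measure costs at most $CN\delta^{p-1}\le C\delta$. After this replacement, $\xi+y$ is integrated against a rotation invariant measure, and the integral vanishes. We conclude that $|\mathbb E\sum_{j<N}\Psi(a_j)|\le CL$.

**(3) Variances and condition (a).** Write $a_j=a_j^0+\Delta_j$ for $j<N$. For an arc row, $a_j^0$ is the value of $\xi$ at the midpoint of its interval. For any other row it is the noise-free value. Then

$$|\Psi(a_j)-\Psi(a_j^0)|\le|\Delta_j|+2|a_j^0|\,\mathbf 1\{|\Delta_j|\ge|\langle a_j^0,u\rangle|\}. \tag{9}$$

Put $\ell=\delta^2m/n$. An arc row has $|\Delta_j|\le C\ell+s|g|$. Along each arc the numbers $\langle a_j^0,u\rangle$ are separated by at least $c\ell$. The indicators for the arc rows therefore have total expectation at most $Cm(1+s/\ell)$. The indicators for the private and balancing rows have expectation at most $\exp(-c\log^2N)$ each, and the remaining rows have $a_j^0=0$.

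By independence, the total variance of $\sum_{j<N}\Psi(a_j)$ is at most

$$C\big(n\ell^2+Ns^2+\delta^2m(1+s/\ell)\big)\le CL^2 .$$

The same bound holds for $\sum_{j<N}z_jb_j$, because each term differs from its value at $a_j^0$ by at most $2|\Delta_j|+|\Delta_j|^2$. Omitting $d$ arc rows changes either sum by $O(\delta)$ in root mean square.

The first inequality of (a) now follows from Markov's inequality, as do the upper bounds on $\sum|z_j|$ and $\sum z_j^2$. The private rows give the two lower bounds. With large enough constants, all of these hold together with probability at least $1/2$.

**(4) Condition (b).** On each arc, the set of $\beta$ with $|\langle\xi,u\rangle|\le s$ has $\nu$-measure at least $cs/\delta^2$. For such $\beta$ and $|g|\le1$,

$$|P_u(\xi+sg)-\delta\omega|\le\delta^2+2s\le2\delta^2 .$$

By $(*)$, the summed densities of the rows on this arc give mass at least $cn/(m\delta^2)$ to the set $\{b\in u^\perp:|b-\delta\omega|\le2\delta^2\}$.

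The Cauchy–Binet formula and the design property give

$$\sum_{k_1<\dots<k_d}\det(\omega_{k_1},\dots,\omega_{k_d},u_0)^2=(m/d)^d .$$

Each term is at most one. Hence at least $c_Km^d$ of these determinants have modulus at least $c_K$. For such a choice of distinct arcs, and $b_i$ in the corresponding sets,

$$|\det b_I|\ge\delta^d(c_K-C_K\delta)\ge c\delta^d .$$

The sum in (b) is therefore at least $cm^d\delta^{2d}(n/(m\delta^2))^d\ge cN^d$. Lemma 3 gives

$$\mathbb E\mathcal M\ge c\Big(\frac{N\delta}L\Big)^d=c\Big(\frac{N^2}{m+Ns/\delta^2}\Big)^{d/2}.$$

If $\delta=\delta_0$, then $m\le C(\log N)^{K-2}$ and $Ns\le N\sigma+1$, which gives the bound in part 1. If $\delta=N^{-\gamma/2}$, then both $m$ and $Ns/\delta^2$ are bounded. This gives the bound in part 2, and hence also the one in part 1.

**(5) The construction of Section 3.2.** Take $\mathcal B=\{1,\dots,N-1\}$ and $U=\mathbb S_+$. The average law of these rows is rotation invariant, so the two vector sums over $j<N$ have mean zero.

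Let $a_j^0$ be any point of the $j$th cell. The cells have diameter at most $\sigma$, so $|\Delta_j|\le\sigma(1+|g_j|)$. For $t\ge\sigma$, at most $CNt$ indices satisfy $|\langle a_j^0,u\rangle|\le t$. Eq. (9) and the argument of step (3) bound both variances by $CN\sigma=CL^2$. The sums of $|z_j|$ and $z_j^2$ have means of order $N$ and variances $O(N)$. Omitting $d$ rows changes each sum by $O(1)$ in root mean square. Thus (a) holds.

For (b), take an orthonormal basis $v_1,\dots,v_d$ of $u^\perp$. Group together the cells that meet the cap $|\xi-v_k|\le1/(4d)$. These $d$ groups are disjoint. The part of each cap where $|\langle\xi,u\rangle|\le\sigma$ has area at least $c\sigma$, and $\mathbb P(\sigma|g|\le1/(4d))\ge c$. By $(*)$, the $k$th group gives mass at least $cN$ to $\{b\in u^\perp:|b-v_k|\le1/(2d)\}$. Any vectors chosen one from each of these sets span volume at least $2^{-d}$. This proves (b), and Lemma 3 gives $\mathbb E\mathcal M\ge c(N/\sigma)^{d/2}$.

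**(6) Choice of the sources.** With probability at least $1-N^{-d-1}$, the matrix $X$ has rank $K$, its last row has norm at most $N^{1/3}$, and, in Section 3.1, every perturbation $N^{-2}g'$ has norm at most $\delta$. Since $\mathcal M\le N^d$, the other outcomes contribute at most $1/N$ to the expectation. Some realization with these properties therefore retains half of the lower bound, with the expectation now over the noise alone.

Its first $N-1$ rows have norm at most one, so $\|X\|_F^2\le N+N^{2/3}\le KN$. The private rows, or the unit rows of Section 3.2, give $\|X\|_F^2\ge cN$.

It remains to check $\varepsilon$-regularity in Section 3.1. There are at most $(K+2)n+1\le\varepsilon N$ nonzero rows, which is property 1. The norms of the rows that are not private sum to at most $4n\delta_0$, and so do their squares. Each source has private $L_1$ mass $nh$ and private energy $nh^2$, with $h\ge c_K$. Properties 2 and 3 follow when $\delta_0$ is small.

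Finally, apply Eq. (2) to $X$ at $u=e_k$. Here $\lambda\le2/h$, and the private rows contribute nothing to $W$. Hence

$$|W|\le4n\delta_0(1+2/h)<nh .$$

The private rows of the other sources make $\Pi$ contain the ball of radius $nh$ in $e_k^\perp$. Proposition 1 gives property 4. ∎

## References

[1] C. Chang, J. Ren, P.C.W. Fung, Y.S. Hung, J.G. Shen, F.H.Y. Chan, Novel sparse component analysis approach to free radical EPR spectra decomposition, J. Magn. Reson. 175 (2005) 242–255.

[2] F. Vrins, M. Verleysen, On the entropy minimization of a linear mixture of variables for source separation, Signal Process. 85 (2005) 1029–1044.

[3] Y. Xu, A. Narayan, H. Tran, C.G. Webster, Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing, arXiv:2004.05873, 2020.

[4] Y. Bai, Q. Jiang, J. Sun, Subgradient descent learns orthogonal dictionaries, in: Proc. ICLR, 2019.

[5] Y. Wang, S. Wu, B. Yu, Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning, arXiv:1902.08380, 2019.

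[6] J.P. Norback, J.G. Morris, Fitting hyperplanes by minimizing orthogonal deviations, Math. Program. 19 (1980) 102–105.

[7] H. Späth, G.A. Watson, On orthogonal linear $\ell_1$ approximation, Numer. Math. 51 (1987) 531–543.

[8] P. Wang, M. Díaz, L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384, 2026.

[9] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[10] T. Tao, V. Vu, The Littlewood–Offord problem in high dimensions and a conjecture of Frankl and Füredi, Combinatorica 32 (2012) 363–372.

[11] A. Bondarenko, D. Radchenko, M. Viazovska, Optimal asymptotic bounds for spherical designs, Ann. of Math. 178 (2013) 443–452.

[12] P. Leopardi, Diameter bounds for equal area partitions of the unit sphere, Electron. Trans. Numer. Anal. 35 (2009) 1–16.

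[13] J. Bourgain, J. Lindenstrauss, Distribution of points on spheres and approximation by zonotopes, Israel J. Math. 64 (1988) 25–31.

[14] R. Schneider, W. Weil, Stochastic and Integral Geometry, Springer, Berlin, 2008.

[15] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, Period. Math. Hungar. 8 (1977) 197–211.

[16] T. Tao, V. Vu, Additive Combinatorics, Cambridge University Press, Cambridge, 2006.

[17] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989) 387–421.

[18] D. Russo, B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in: Advances in Neural Information Processing Systems 26, 2013.
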